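# On the Convergence of Monte Carlo Exploring Starts under Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Programs such as AlphaZero learn from the results of games that they play against themselves. The tabular prototype of this method is Monte Carlo Exploring Starts (MCES), with both players acting greedily on one table of averaged returns. Wang et al. (2022) showed that one-player MCES converges in Optimal Policy Feed-Forward (OPFF) environments, where optimal play never revisits a state. We show that this condition is insufficient for two players. For every discount factor strictly between 1/2 and 1, there is a deterministic OPFF game and a sequence of starts for which self-play never finds the optimal policy.

Nevertheless, self-play converges on every *board game*, that is, every deterministic game scored only at its end, whatever cycles it contains. With any discount factor below one, it reaches perfect play under arbitrary exploring starts, with or without minimax search. Without discounting, it converges to a solution of the minimax equations whenever each move is started a positive fraction of the time, and it evaluates every won or lost position correctly. The discounted result extends to continuous games with nearest-neighbor function approximation, with no smoothness assumption.

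## 1 Introduction

Q-learning carries over easily from Markov decision processes (MDPs) to discounted turn-based zero-sum games. Its back-up remains a contraction when some maxima are replaced by minima (Littman & Szepesvári, 1996). The value targets of AlphaZero, however, are the final results of self-play games (Silver et al., 2018). Such Monte Carlo targets contain the mistakes of both players, and the standard contraction argument does not apply.

The simplest algorithm of this kind is MCES (Sutton & Barto, 2018). Taking AlphaZero as a motivation, Wang et al. (2022) established its convergence for OPFF MDPs. Their theory leaves three gaps between MCES and game playing:

- It covers chess and Go only against a fixed opponent. The proof uses the inequality $q^\pi\le q^*$, which fails when the opponent also makes mistakes.
- It excludes draws by repetition, since optimal play then cycles.
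- It allows neither search nor function approximation.

Dong et al. (2022), after treating a variant with UCB exploration, proposed two-player zero-sum OPFF games as the next step toward a theory of AlphaZero.

In this paper we show that the OPFF theorem for MCES does not extend to games, and we give a different condition under which self-play converges. Cycles are harmless if the moves on them involve no chance and no reward. Our results are as follows.

1. Under this condition, discounted self-play converges to perfect play. It may use minimax search, and exploring starts may be replaced by on-policy exploration (Theorem 1).
2. The original undiscounted algorithm, with balanced starts, converges on every board game. Its limit is correct at all won and lost positions, although it can miss a draw (Theorem 2).
3. On continuous board games, discounted self-play with search and nearest-neighbor regression is consistent (Theorem 3).
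4. If either running rewards or chance is allowed on cycles, self-play can fail even in OPFF games. With running rewards, the critical discount factor is 1/2 (Theorem 4).

Since the graph has cycles, we cannot order the positions and use backward induction. Our proofs instead order the returns by magnitude.

## 2 Related Work

Tsitsiklis (2002) proved convergence of one-player MCES when starts are uniform and only the first pair of an episode is updated. Oliviers & Vinnicombe (2026a) require uniformity only among the actions of each state. For updates along the whole episode, convergence is known under feed-forward assumptions (Wang et al., 2022; Lubars et al., 2021) and, for a first-visit variant, with discount factor below 1/2 (Delattre & Fournier, 2025). Theorem 4(a) is a two-player analogue of the last result.

Wang et al. (2022) give a counterexample for initial-pair updates in a non-OPFF MDP. We borrow their device of repeating one start until an estimate has moved. Oliviers & Vinnicombe (2026b) give a mean-field counterexample, supported by simulations, for first-visit updates.

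In games, improving both players' policies simultaneously can cycle even with exact evaluation (van der Wal, 1978; Condon, 1993). Winnicki & Srikant (2023) obtain convergence using sufficiently deep lookahead. Jehiel & Samet (2005) analyze learning by averaged outcomes on game trees, where backward induction is available. Shah et al. (2020) combine search with nearest neighbors, using bootstrapped targets and Lipschitz values. We know of no earlier convergence theorem for MCES self-play on all board games with cycles.

Treating large payoffs first is the idea behind retrograde analysis (Thompson, 1986) and the solution of deterministic graphical games (Washburn, 1990). Comparing actions through intervals of possible payoffs resembles the elimination of overwhelmed strategies of Friedman & Shenker (1997). The regression step in Theorem 3 follows the pattern of Stone (1977).

## 3 Game Formulation

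### 3.1 Returns and Values

A game has a finite set $\mathcal S$ of non-terminal positions, each owned by Max or Min, and finitely many terminal positions with payoffs $z(s)$. Each non-terminal position has finitely many moves. A move $e=(s,a)$ gives Max a running reward $r(e)$ and leads to $s'$ with probability $p(s'|e)$. For a discount factor $\gamma\in(0,1]$, a play that ends at time $T$ has return

$$\sum_{t<T}\gamma^t r(S_t,A_t)+\gamma^Tz(S_T).$$

The last term is zero if the play never ends.

A **policy** $\pi$ selects one move at every position, so it describes both players. Write $v^\pi$ and $q^\pi$ for its value functions. Let $\operatorname{opt}$ mean max at Max's positions and min at Min's. The minimax values $(v^*,q^*)$ satisfy

$$v(s)=\operatorname{opt}_a q(s,a),\qquad q(e)=r(e)+\gamma\sum_{s'}p(s'|e)v(s'),\tag{1}$$

with $v=z$ at terminal positions. A move is **optimal** if $q^*(s,a)=v^*(s)$, and a policy is optimal if all its moves are. For $\gamma<1$, the solution of (1) is unique, and a player who makes only optimal moves secures $v^*$ against every opponent (Shapley, 1953).

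### 3.2 Classes of Games

The game graph has an edge from $s$ to $s'$ if some move at $s$ can lead to $s'$. A move at $s$ is **reversible** if $s$ is reachable from one of its possible successors.

- A game is **OPFF** if the edges of the optimal moves form no cycle.
- A **board game** is a game with deterministic moves and $r\equiv0$. We write $e^+$ for the position to which $e$ leads.
- A game has **quiet cycles** if every reversible move is deterministic and has zero reward.

Chess and checkers, with endless play scored as a draw, are board games. All board games and all acyclic games have quiet cycles. So does chess with bonuses for captures, since captures are irreversible.

When $\gamma=1$, we consider only board games and games in which every move has a positive probability of ending play. In both cases the value exists and satisfies (1) (Washburn, 1990; Shapley, 1953). For board games, (1) may then have other solutions.

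## 4 Monte Carlo Self-Play with Exploring Starts

**Algorithm 1: Self-play MCES**

1. Initialize $\pi$ and $Q$ arbitrarily, with an empty list of returns for every move.
2. Repeat:
   - Choose a starting move $(S_0,A_0)$, so that every move is chosen infinitely often.
   - Play this move, and then follow $\pi$ for both players.
   - For each move $e$ in the episode, record the return from its first occurrence. Set $Q(e)$ to the average of its recorded returns.
   - At each position $s$ in the episode, let $\pi(s)$ attain $\operatorname{opt}_aQ(s,a)$.

Starts may depend on the past, and ties may be broken arbitrarily. Let $\pi_n$ be the policy followed in episode $n$, and $Q_n$ the table after that episode.

In a game with quiet cycles, we stop the episode when a position recurs among $S_1,S_2,\dots$. The return is unaffected, since the policy would repeat that cycle forever and earn nothing. In other discounted games, an infinite episode is credited with its discounted sum. This convention is needed only in Theorem 4(a).

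We also allow two modifications in this section.

**(S) Search.** Define the *search values* of a move $e$ recursively. The entry $Q(e)$ is one. So is $r(e)+\gamma\sum_{s'}p(s'|e)x(s')$, where $x(s')$ is $z(s')$ at a terminal position, and otherwise is the opt of search values of the moves at $s'$. Starting from a finite table, each $\pi_n(s)$ is chosen greedily from search values computed with $Q_{n-1}$. The finite search trees may depend on the position and on the past.

**(E) On-policy exploration.** Every episode begins at one fixed position, from which all positions are reachable. In episode $n$, each move is chosen uniformly at random with probability $\varepsilon_n<1$, where $\varepsilon_n\to0$ and $\sum_n\varepsilon_n^{|\mathcal S|}=\infty$. The episode is stopped when a position recurs with no random move in between.

We need two lemmas. The first is proved in Appendix A.

**Lemma 1.** *Let $\gamma<1$, and let $\Pi$ be the set of policies followed in infinitely many episodes. With probability one, for every move $e$, all limit points of $Q_n(e)$ lie in*
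$$J(e)=\Big[\min_{\pi\in\Pi}q^\pi(e),\ \max_{\pi\in\Pi}q^\pi(e)\Big].$$
*This also holds with (S), and with (E) if the game has quiet cycles.*

For $\theta>0$, let $d_\theta(x,y)$ be the length of the part of the segment between $x$ and $y$ that lies outside $[-\theta,\theta]$. Thus $d_\theta(x,y)=0$ exactly when $x=y$ or both numbers have magnitude at most $\theta$.

**Lemma 2.** *The function $d_\theta$ is a pseudometric with the following properties.*

*(a) $d_\theta(x,y)\le|x-y|\le d_\theta(x,y)+2\theta$.*

*(b) $d_\theta(\gamma x,\gamma y)\le d_{\gamma\theta}(\gamma x,\gamma y)=\gamma\, d_\theta(x,y)$.*

*(c) If $d_\theta(x_a,y_a)\le\delta$ for all $a$, then $d_\theta(\operatorname{opt}x_a,\operatorname{opt}y_a)\le\delta$. If also $b$ attains $\operatorname{opt}x_a$, then $d_\theta(y_b,\operatorname{opt}y_a)\le2\delta$.*

*(d) The set $I(y)=\{x:d_\theta(x,y)=0\}$ is an interval, and for a finite constant $C_\theta(y)\ge1$,*
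$$d_\theta\Big(\frac1k\sum_{j=1}^kx_j,\ y\Big)\le \frac{C_\theta(y)}k\sum_{j=1}^kd_\theta(x_j,y).$$

*Proof.* We have $d_\theta(x,y)=|\phi(x)-\phi(y)|$, where $\phi(x)=\operatorname{sign}(x)(|x|-\theta)^+$. Parts (a) and (b) follow from the definition. Since $\phi$ is nondecreasing, it commutes with opt. Together with the triangle inequality, this gives (c).

For (d), the function $\operatorname{dist}(\cdot,I(y))$ is convex and is at least $d_\theta(\cdot,y)$. If $|y|\le\theta$, the two functions are equal. If $|y|>\theta$, then $I(y)=\{y\}$, and a segment from $y$ that meets $[-\theta,\theta]$ has $d_\theta$-length at least $|y|-\theta$. Hence $|x-y|\le C_\theta(y)d_\theta(x,y)$ with $C_\theta(y)=1+2\theta/(|y|-\theta)$. ∎

**Theorem 1.** *Suppose the game has quiet cycles and $\gamma<1$. With probability one, $Q_n\to q^*$ and $\pi_n$ is optimal for all large $n$. The same holds with (S), with (E), or with both.*

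*Proof.* Fix a sample path on which Lemma 1 holds. We show that $v^\pi=v^*$ for every $\pi\in\Pi$, one strongly connected component at a time.

Let $\mathcal C$ be a component of non-terminal positions. Assume the claim at all positions outside $\mathcal C$ that are reachable from it. Call a move *settled* if it is made at one of those positions, or is an irreversible move at a position of $\mathcal C$. A settled move has $J(e)=\{q^*(e)\}$. Its search trees contain only settled moves, and back-ups do not increase the largest error. So its search values converge to $q^*(e)$, uniformly over trees.

Every other move at a position of $\mathcal C$ leads deterministically, without reward, to a position of $\mathcal C$. Consider the statement

$$H(\theta):\qquad d_\theta\big(q^\pi(e),q^*(e)\big)=0\quad\text{for all }\pi\in\Pi\text{ and all moves }e\text{ at positions of }\mathcal C.$$

It is true when $\theta$ exceeds the magnitude of every return. We show that $H(\theta)$ implies $H(\gamma\theta)$.

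By Lemma 2(d), $J(e)\subseteq I(q^*(e))$. Lemma 1 then gives $d_\theta(Q_n(e),q^*(e))\to0$. Backing up a reversible move takes an opt and multiplies by $\gamma$. By Lemma 2(b,c), this does not increase the $d_\theta$-error. Hence all search values also have $d_\theta$-error tending to zero, uniformly over trees.

Let $\pi\in\Pi$ and $s\in\mathcal C$. The move $\pi(s)$ is greedy infinitely often, so Lemma 2(c) gives

$$d_\theta\big(q^*(s,\pi(s)),\,v^*(s)\big)=0.\tag{2}$$

Since $v^\pi(s)=q^\pi(s,\pi(s))$, combining (2) with $H(\theta)$ yields

$$d_\theta\big(v^\pi(s),v^*(s)\big)=0.\tag{3}$$

A reversible move $e$ leading to $s$ has $q^\pi(e)=\gamma v^\pi(s)$ and $q^*(e)=\gamma v^*(s)$. By (3) and Lemma 2(b), $d_{\gamma\theta}(q^\pi(e),q^*(e))=0$. The settled moves are exact, so $H(\gamma\theta)$ holds.

It follows that (3) holds for arbitrarily small $\theta$. Thus $v^\pi=v^*$ on $\mathcal C$, which completes the induction. Every policy in $\Pi$ is therefore optimal, and Lemma 1 gives $Q_n\to q^*$. ∎

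Consider a board game with payoffs in $\{-1,0,1\}$. There $v^*(s)=\pm\gamma^k$ if best play wins in $k$ moves, and $v^*(s)=0$ if $s$ is drawn. So, for any $\gamma<1$, the learned players win every won position as quickly as can be forced, and never lose a drawn one.

The proof also gives a running time when old returns are discarded, as in a replay buffer. Call a stretch of episodes a *round* if every move is started at least once in it.

**Corollary 1.** *Let $\gamma<1$. Consider a board game with $K$ moves and payoffs in $\{-1,0,1\}$, in which every forced win can be completed within $D$ moves. If Algorithm 1 averages only the last $W$ returns of each move, then every policy after $(D+2)W$ rounds is optimal. With independent uniform starts, this takes at most $(D+2)WK(1+\ln K)$ episodes in expectation.*

*Proof.* We claim that all policies after $(j-1)W$ rounds satisfy $d_{\gamma^j}(q^\pi,q^*)=0$. For $j=1$ this holds because all returns have magnitude at most $\gamma$. If it holds for $j$, then after $jW$ rounds the table has zero $d_{\gamma^j}$-error. Later policies thus satisfy (2) and (3) with $\theta=\gamma^j$, which proves the claim for $j+1$.

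Every nonzero value of $q^*$ has magnitude at least $\gamma^{D+1}$. So (2) with $j=D+2$ says that the policy is optimal. The last statement is the coupon collector bound. ∎

## 5 Undiscounted Board Games

AlphaZero does not discount, and for $\gamma=1$ the preceding argument makes no progress. We now use a feature of the original MCES algorithm: every move of the episode is updated.

Call the starts **balanced** if, for some $c>0$ and all large $n$, every move starts at least $cn$ of the first $n$ episodes. Independent starts from any fixed distribution with full support are balanced with probability one.

**Theorem 2.** *Run Algorithm 1 on a board game with $\gamma=1$ and balanced starts.*

*(a) There is a solution $(v,q)$ of (1) such that, for each move $e$, all but finitely many recorded returns equal $q(e)$. In particular, $Q_n=q+O(1/n)$.*

*(b) If the payoffs lie in $\{-1,0,1\}$, then $v(s)=v^*(s)$ whenever $v^*(s)=\pm1$.*

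*(c) If the game is OPFF, then $q=q^*$ and $\pi_n$ is optimal for all large $n$.*

*Proof.* (a) All moves in an episode receive the same return, which we call its outcome. There are finitely many possible outcomes. Say that an episode *reaches* $s$ if $S_t=s$ for some $t\ge1$. If $s$ is non-terminal, such an episode plays the greedy move at $s$, apart from finitely many initial episodes.

Let $\mathcal O(s)$ be the set of outcomes that occur in infinitely many episodes reaching $s$. For every move $e$, the set $\mathcal O(e^+)$ is nonempty and contains all but finitely many returns of $e$. Call $s$ *mixed* if $|\mathcal O(s)|\ge2$. Terminal positions are not mixed.

Suppose some position is mixed. Among the elements of the sets $\mathcal O(s)$ with $s$ mixed, choose $\theta$ of largest magnitude. Then $\theta\ne0$, and by symmetry we may assume $\theta>0$.

Infinitely many episodes with outcome $\theta$ reach a mixed position. Since $\theta\neq0$, each ends at a terminal position, and so has a last mixed position. Hence there are a mixed position $s$ and a move $e$ at $s$ such that $e$ is greedy infinitely often and $\mathcal O(e^+)=\{\theta\}$. Because the starts are balanced,

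$$n\,(Q_n(e)-\theta)\ \text{ is bounded for large }n.\tag{4}$$

Since $s$ is mixed, $\mathcal O(s)$ contains some $x<\theta$. Some move $f$ at $s$ is therefore played greedily in infinitely many episodes with outcome $x$, and each of these outcomes is recorded for $f$.

Either $\mathcal O(f^+)=\{x\}$, or $f^+$ is mixed. In both cases, no element of $\mathcal O(f^+)$ exceeds $\theta$. So the sum of $G-\theta$ over the returns $G$ of $f$ tends to $-\infty$. As $f$ has at most $n$ returns after $n$ episodes,

$$n\,(Q_n(f)-\theta)\to-\infty.\tag{5}$$

By (4) and (5), $Q_n(f)<Q_n(e)$ for all large $n$. Whichever player owns $s$, the moves $e$ and $f$ cannot both be greedy infinitely often. This contradiction shows that no position is mixed.

For each position $s$ to which some move leads, let $v(s)$ be the single element of $\mathcal O(s)$. Put $q(e)=v(e^+)$. Then all but finitely many returns of $e$ equal $q(e)$.

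If such an $s$ is non-terminal, some move $e$ is played greedily at $s$ in infinitely many episodes with outcome $v(s)$. Thus $q(e)=v(s)$, and greediness gives $q(e)=\operatorname{opt}_aq(s,a)$ in the limit. At the remaining positions, define $v$ by (1).

(b) If Max can force a win from $s$ within $k$ moves, then (1) gives $v(s)\ge1$ by induction on $k$. Also $v\le1$. The argument for Min is symmetric.

(c) Suppose $v>v^*$ somewhere. Let $x$ be the largest value of $v$ at such positions. Let $y<x$ be the smallest value of $v^*$ among positions with $v=x$. The set $\mathcal B=\{s:v(s)=x,\ v^*(s)=y\}$ is nonempty and has no terminal position.

At a Max position in $\mathcal B$, choose a move with $v(e^+)=x$. Then $v^*(e^+)\le y$, and minimality of $y$ forces equality. At a Min position in $\mathcal B$, choose a move with $v^*(e^+)=y$. Then $v(e^+)\ge x$, and maximality of $x$ forces equality.

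So every position of $\mathcal B$ has an optimal move into $\mathcal B$, contradicting OPFF. The case $v<v^*$ is symmetric. Finally, $Q_n\to q^*$ implies that greedy moves are eventually optimal. ∎

Part (b) cannot be extended to drawn positions. Let Min own positions $x$ and $y$, from each of which she can move to the other or to $m$. At $m$, Max chooses between an immediate win and an immediate loss. Both $x$ and $y$ are drawn.

Initialize each estimate at its owner's worst value, $-\infty$ for Max and $+\infty$ for Min. Let the initial policy go to $m$ and lose there. With positive probability, the first three uniform starts are $x\to m$, $y\to m$, and Max's win. The estimates of $x\to m$ and $y\to m$ then stay below 1 forever, while every return of $x\to y$ and $y\to x$ equals 1. So Min never finds the draw. By Theorem 1, any amount of discounting removes this failure.

## 6 Continuous Board Games

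Now let the non-terminal positions form the cube $[0,1]^d$, divided measurably between the players, with a common finite set of actions. Action $a$ at $s$ either ends the game with a payoff in $[-1,1]$, or leads to a position $F_a(s)$. There are no running rewards.

We assume that these rules are measurable and that preimages of Lebesgue-null sets under each $F_a$ are null. The latter holds, for example, if $F_a$ is piecewise $C^1$ with almost everywhere nonzero Jacobian. The values may be discontinuous. Goal-reaching control problems with such dynamics are the special case in which Max owns every position.

Fix integers $m\ge1$ and $h\ge0$, and integer sequences $1\le k_n=o(n)$ and $\ell_n\to\infty$.

**Algorithm 2: Nearest-neighbor self-play.** Set $Q_0=0$. In episode $n$:

1. Let $\pi_n$ be greedy for the search values obtained from $Q_{n-1}$ by $h$ levels of back-ups.
2. Draw $(S_0,A_0)$ uniformly and independently of the past, and then follow $\pi_n$. Declare a draw after $\ell_n$ moves.
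3. Store the first $m$ moves of the episode, with their returns.
4. Let $Q_n(s,a)$ be the average return of the $k_n$ stored moves with action $a$ whose positions are nearest to $s$. Use zero if there are fewer than $k_n$.

Ties are broken by a fixed order of actions and by order of storage.

**Theorem 3.** *For every such game, every $\gamma<1$ and every action $a$,*
$$E\int|Q_n(s,a)-q^*(s,a)|\,ds\to0.$$
*Moreover, let $\underline v_n(s)$ be the return that Max's part of $\pi_n$ secures against every opponent. Then $E\int(v^*-\underline v_n)\,ds\to0$, and likewise for Min.*

*Proof.* For uniformly bounded random functions, write $f_n\Rightarrow0$ if $E\int|f_n|\,ds\to0$. This is equivalent to convergence in measure on the product space. It implies $E\int|f_n|\,d\nu\to0$ for every fixed finite absolutely continuous measure $\nu$. In particular, it is preserved by composition with $F_a$.

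Let $H(\theta)$ now state that $d_\theta(q^{\pi_n}(\cdot,a),q^*(\cdot,a))\Rightarrow0$ for all $a$. Clearly $H(1)$ holds. Assume $H(\theta)$.

*Regression.* Fix $a$. Let $(X_j,G_j)$ be the positions and returns stored with this action in the first $n$ episodes. Let $D_n(s)$ be the average of $d_\theta(G_j,q^*(s,a))$ over the $k_n$ neighbors of $s$. Set $D_n=2$ if there are too few stored moves. We show that $D_n\Rightarrow0$.

Fix a large $b$, and put $\rho_n=(bk_n/n)^{1/d}$. For large $n$, the number of starts with action $a$ within $\rho_n$ of $s$ is binomial with mean at least $cbk_n$. Here $c>0$ depends only on $d$ and the number of actions. By Chebyshev's inequality, this number is below $k_n$ with probability at most $4/(cb)$. Outside that event,

$$D_n(s)\le\frac1{k_n}\sum_j\mathbf 1\{|X_j-s|\le\rho_n\}\Big[d_\theta\big(G_j,q^*(X_j,a)\big)+|q^*(X_j,a)-q^*(s,a)|\Big].$$

Let $\omega_n(x)=\rho_n^{-d}\int_{|s-x|\le\rho_n}|q^*(x,a)-q^*(s,a)|\,ds$, with $s$ restricted to the cube. These functions are uniformly bounded. They tend to zero almost everywhere by Lebesgue's differentiation theorem. Integrating over $s$ gives

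$$E\int D_n\,ds\le\frac8{cb}+\frac{Cb}{n}\,E\sum_j\Big[d_\theta\big(G_j,q^*(X_j,a)\big)+\omega_n(X_j)\Big],\tag{6}$$

where $C$ depends only on $d$.

Let $\nu$ be the sum of the images of Lebesgue measure under all action sequences of length less than $m$. It is finite and absolutely continuous. Given the past, it dominates the expected counting measure of the positions stored in the next episode. A return stored in episode $i$ differs from $q^{\pi_i}(X_j,a)$ by at most $\gamma^{\ell_i-m}$. Thus the second term of (6) is at most

$$Cb\left[\frac1n\sum_{i\le n}E\int\Big(d_\theta\big(q^{\pi_i}(\cdot,a),q^*(\cdot,a)\big)+\gamma^{\ell_i-m}\Big)d\nu+\int\omega_n\,d\nu\right].$$

This tends to zero by $H(\theta)$ and dominated convergence. Letting $b\to\infty$ proves $D_n\Rightarrow0$.

By Lemma 2(d), $d_\theta(Q_n,q^*)\le C_\theta(q^*)D_n$. The factor $C_\theta(q^*)$ is finite and does not depend on $n$, so the right side tends to zero in measure. The left side is bounded. Therefore

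$$d_\theta\big(Q_n(\cdot,a),q^*(\cdot,a)\big)\Rightarrow0.\tag{7}$$

*Improvement.* Let $\delta_n(s)$ be the largest $d_\theta$-error among the search values used to choose $\pi_n(s)$. By (7), Lemma 2(b,c) and composition with the maps $F_a$, we have $\delta_n\Rightarrow0$. Lemma 2(c) gives

$$d_\theta\big(q^*(s,\pi_n(s)),v^*(s)\big)\le2\delta_n(s).\tag{8}$$

Together with $H(\theta)$, this shows that $d_\theta(v^{\pi_n},v^*)\Rightarrow0$. Composing with $F_a$ and using Lemma 2(b) proves $H(\gamma\theta)$, since moves that end the game have exact values.

*Conclusion.* Statements (7) and (8) hold for arbitrarily small $\theta$. Lemma 2(a) gives the first assertion. It also gives $\Delta_n\Rightarrow0$, where $\Delta_n(s)=|q^*(s,\pi_n(s))-v^*(s)|$.

If Max follows $\pi_n$, then $\gamma^tv^*(S_t)$ falls by at most $\Delta_n(S_t)$ at each of his moves, and does not fall at Min's moves. For every integer $L$, therefore, $v^*(s)-\underline v_n(s)$ is at most $2\gamma^L$ plus the sum of $\Delta_n$ over the non-terminal endpoints of all action sequences of length less than $L$ from $s$. This finite sum tends to zero in mean. Let $L\to\infty$. The argument for Min is symmetric. ∎

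## 7 OPFF Games

We now ask what happens when the cycles are not quiet.

**Theorem 4.** *The following hold for Algorithm 1.*

*(a) If $\gamma<1/2$, then $Q_n\to q^*$ with probability one in every finite game.*

*(b) For every $\gamma\in(1/2,1)$, there are a deterministic OPFF game, an initialization, and a fixed balanced sequence of starts such that no $\pi_n$ is optimal and $Q_n$ does not converge.*

*(c) For $\gamma=1$ and every $\eta>0$, the same failure occurs with probability at least $1-\eta$ in an OPFF game with chance moves, no running rewards, and payoffs $\pm1$.*

*Proof of (a).* Let $w$ be the largest value of $v^\pi(s)-v^{\pi'}(s)$ over all $s$ and all $\pi,\pi'\in\Pi$. Each interval $J(e)$ has length at most $\gamma w$.

The intervals $J(s,\pi(s))$ and $J(s,\pi'(s))$ must meet. Otherwise, by Lemma 1, one of the two moves would eventually never be greedy. These intervals contain $v^\pi(s)$ and $v^{\pi'}(s)$, respectively. Hence $w\le2\gamma w$, and $w=0$.

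So $Q_n\to q^\pi$ for every $\pi\in\Pi$. Each such $\pi$ is then greedy for $q^\pi$, and thus $(v^\pi,q^\pi)$ solves (1). ∎

Parts (b) and (c) are proved in Appendix B. The game is a ring that Min's optimal moves cut. When Max makes a large mistake, Min learns to keep playing in order to profit from it. This carries the mistake into the estimates at other positions. A chain of Max's positions then enlarges it, by a factor that can be arbitrarily close to $2\gamma$ per position.

## 8 Conclusion

The table summarizes the results for finite games.

| Class of games | $\gamma<1/2$ | $1/2<\gamma<1$ | $\gamma=1$, balanced starts |
|---|---|---|---|
| Board games | optimal | optimal | converges; wins and losses are correct |
| OPFF board games | optimal | optimal | optimal |
| General OPFF games | optimal | can fail | can fail |

Deterministic moves and outcome-only rewards are together enough to make Monte Carlo self-play converge. Neither is enough alone, even when optimal play is acyclic.

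Our counterexamples use a designed sequence of starts, and we have not decided the case of independent uniform starts. We have also not treated general games at $\gamma=1/2$. Extending the positive results to AlphaZero itself would require handling its averaging tree search and its neural network.

## Appendix A: Proof of Lemma 1

With exploring starts, every move receives infinitely many returns. Under (E), any given move ends a path from the initial position that uses at most $|\mathcal S|$ moves, made at distinct positions. Given the past, episode $n$ follows this path with probability at least $c\,\varepsilon_n^{|\mathcal S|}$, for a constant $c>0$. By the conditional Borel–Cantelli lemma, every move again receives infinitely many returns.

Fix $e$. Let $G_j$ be its $j$th return, recorded in episode $n_j$. Let $\mu_j$ be the conditional mean of $G_j$ at the moment that $e$ is first selected in this episode. The variables $G_j-\mu_j$ are bounded martingale differences, so their averages tend to zero with probability one.

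Without (E), the Markov property gives $\mu_j=q^{\pi_{n_j}}(e)$. With (E), the probability that one of the next $|\mathcal S|$ moves is random is at most $|\mathcal S|\varepsilon_{n_j}$. If none is, the episode ends within those moves, with the return of following $\pi_{n_j}$ forever. So $\mu_j=q^{\pi_{n_j}}(e)+o(1)$ in both cases.

There are finitely many policies, so $\pi_{n_j}\in\Pi$ for all large $j$. The lemma follows. ∎

## Appendix B: Counterexample

### B.1 Game Formulation

Fix $\gamma\in(1/2,1)$ and $\lambda\in(1,2\gamma)$. Put

$$L_i=(4\gamma-1)\lambda^i,\qquad g_i=L_i-\gamma L_{i-1}.$$

Then $0<g_i<\gamma L_{i-1}$. Choose $k$ such that $B:=\gamma(L_k-\gamma^kL_0)>20$.

The positions are $x_1,\dots,x_k,w_1,u_1,w_2,u_2$, and we write $x_0=w_1$. There is one terminal position, with payoff zero. The table gives the name, reward and successor of each move.

| Position | Owner | First move | Second move |
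|---|---|---|---|
| $x_i$ | Max | free: $0$, to $x_{i-1}$ | pay: $-g_i$, to $x_{i-1}$ |
| $w_1$ | Min | stop: $0$, end | go: $1$, to $u_1$ |
| $u_1$ | Max | go: $0$, to $w_2$ | resign: $-4$, end |
| $w_2$ | Min | stop: $0$, end | go: $1$, to $u_2$ |
| $u_2$ | Max | go: $0$, to $x_k$ | resign: $-20$, end |

Equations (1) are solved by $v^*=0$ and $q^*=r$. So the first move at each position is its only optimal move. The optimal moves stop at $w_1$ and $w_2$, and the game is OPFF.

Initialize every estimate at $-\infty$ for Max and $+\infty$ for Min. This is the two-player form of the initialization that Wang et al. (2022) use for OPFF MDPs. Let the initial policy stop at $w_1$ and resign at $u_1$.

### B.2 The Sequence of Starts and Proof of Theorem 4(b)

Fix a large integer $R$. The starts are divided into *laps*. Each lap has an integer parameter $N\geq1$ that is at least the number of earlier episodes. It consists of the blocks below, and all episodes in a block have the same starting move. The lap has length $\Lambda N$, where $\Lambda$ depends only on $R$ and $k$. The next lap has parameter $(\Lambda+1)N$.

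| Step | Starting move | Length$/N$ | Return | Decision afterwards |
|---|---|---|---|---|
| 0 | $(w_1,\text{stop})$, then $(u_1,\text{resign})$ | $R$ each | $0$, then $-4$ | unchanged |
| 1 | for $i=1,\dots,k$: $(x_i,\text{free})$, then $(x_i,\text{pay})$ | $R$, then $R^{k+3-i}$ | $0$, then $-g_i$ | $x_i$: free |
| 2 | both moves of $u_2$, then both moves of $w_2$ | $R$ each | $r(e)$ | $u_2$: go; $w_2$: stop |
| 3 | $(w_1,\text{go})$ | $R$ | $-L_0$ | $w_1$: go |
| 4 | for $i=1,\dots,k$: $(x_i,\text{free})$ | $R^{k+3-i}$ | $-\gamma L_{i-1}$ | $x_i$: pay |
| 5 | $(u_1,\text{go})$ | $R$ | $0$ | $u_1$: go |
| 6 | $(w_1,\text{go})$ | $R^{k+3}$ | $1$ | $w_1$: stop |
| 7 | $(u_2,\text{go})$ | $R^2$ | $-B$ | $u_2$: resign |
| 8 | $(w_2,\text{go})$ | $R^2$ | $1-20\gamma$ | $w_2$: go |
| 9 | $(u_1,\text{go})$ | $R^{k+4}$ | $\gamma(1-20\gamma)$ | $u_1$: resign |

Every move starts at least $N$ episodes in this lap. By the end of the next lap, at most $(\Lambda+1)^2N$ episodes have been played. So the starts are balanced.

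We prove two assertions together, by induction over episodes. The constants in $O(\cdot)$ depend only on the game.

1. Each episode has the return listed for its block.
2. From the end of a block until the next block of the same move, that move's estimate is within $O(1/R)$ of the listed return.

**Decisions.** For large $R$, assertion 2 gives the listed decisions, because

$$-\gamma L_{i-1}<-g_i<0,\qquad -L_0<0<1,\qquad -B<-20,\qquad 1-20\gamma<0,\qquad\gamma(1-20\gamma)<-4.$$

In particular, every lap begins with $w_1$ stopping and $u_1$ resigning. In the first lap, the infinite initial estimates maintain these two decisions until Steps 3 and 5, respectively.

**Returns.** Under these decisions, no episode comes back to its starting position. Changes of policy at that position during a block therefore do not affect the returns. The episodes proceed as follows.

- In Step 0, they end at once.
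- In Steps 1 and 2, all moves after the first are optimal, and play ends no later than at $w_1$.
- In Steps 3 and 4, play ends by resigning at $u_1$. The return from $w_1$ is $1-4\gamma=-L_0$. The return from a paying position $x_j$ is $-g_j-\gamma L_{j-1}=-L_j$.
- In Steps 5 and 6, play stops at $w_2$.
- In Step 7, every $x_i$ pays and $w_1$ stops. The return is $-\gamma\sum_i\gamma^{k-i}g_i=-B$.
- In Steps 8 and 9, play ends by resigning at $u_2$.

This proves assertion 1.

**Estimates.** The same list bounds the number of returns that a move has received before its block.

| Step | 0, 1, 2, 3, 5 | 4 | 6 | 7, 8 | 9 |
|---|---|---|---|---|---|
| Earlier returns$/N$ | at most $1$ | $O(R^{k+2-i})$ | $O(R^{k+2})$ | $O(R)$ | $O(R^{k+3})$ |

In each case, this is an $O(1/R)$ fraction of the length of the block. Returns are bounded, so the estimate is within $O(1/R)$ of the listed return when the block ends.

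Between its own blocks, a move receives only its most recently listed return, except for the pay moves in Steps 4 and 7. In those steps, $(x_i,\text{pay})$ receives at most

$$\Big(\sum_{j>i}R^{k+3-j}+R^2\Big)N=O(R^{k+2-i}N)$$

returns. This is an $O(1/R)$ fraction of its block in Step 1. Assertion 2 follows.

From the beginning of each lap to the end of Step 4, $u_1$ resigns. From then to the end of the lap, $x_1$ pays. So the policy is never optimal. Moreover, $Q_n(u_1,\text{go})$ is near zero after every Step 5 and below $-4$ after every Step 9, so it does not converge. ∎

### B.3 Proof of Theorem 4(c)

Take the game above for a fixed $\gamma_0\in(1/2,1)$, and choose $\kappa>0$ with $\kappa\max_e|r(e)|\le1-\gamma_0$. Remove the discount and the running rewards. A move that previously continued the game now ends it with probability $p_e=1-\gamma_0$, and otherwise has its old successor. For the other moves, put $p_e=1$. When $e$ ends the game, the payoff is $\pm1$ with mean $\kappa r(e)/p_e$.

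The action values of every policy are $\kappa$ times their old values. The optimal moves are therefore unchanged, and the game is OPFF.

Use the same initialization and starts, with parameter $N_0$ in the first lap. By Azuma's inequality and a union bound, the following event has probability at least $1-\eta$ when $N_0$ is large. For every move and every $j\ge N_0$, the average of its first $j$ returns is within $\kappa/R$ of the average of their conditional means.

On this event, repeat the induction of Section B.2, with assertion 1 applied to the conditional means and all listed returns multiplied by $\kappa$. Every block supplies at least $N_0$ returns, so sampling adds at most $\kappa/R$ to the error in assertion 2. Early termination can only reduce the number of visits to a move outside its own blocks, so all the counting bounds remain valid. The same decisions follow, and hence the same failure. ∎
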